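# Two Observed Labels Can Disentangle Any Number of Causal Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Label-supervised causal representation learning attaches a label to each latent mechanism and aims to generate counterfactuals for label combinations absent from training. Causally related labels, however, may fill only a surface in label space, and some may not be recorded. We prove that two observed degrees of freedom are enough. Suppose that each of $n$ generic analytic mechanisms responds to an observed context through its own unknown scalar label, and that no two labels are functionally dependent. Then the distribution of the observations given the context identifies every mechanism, every hidden label up to local reparameterization, and every counterfactual obtained by recombining labels. The context can be two-dimensional for any $n$. The decoder is an arbitrary smooth embedding, the graph is unknown and may have cycles, and the noise variables may be arbitrarily dependent. A one-dimensional context never suffices. We also determine the remaining ambiguity in the graph and the factors, and treat multi-dimensional and unlabeled mechanisms under dense coupling.

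## 1 Introduction

A causal generative model should describe situations that its training data do not contain. The principle of independent causal mechanisms (ICM) suggests how: a system consists of autonomous modules, so modules seen in different situations can be recombined. Komanduri et al. (2024) build ICM-VAE on this idea. They give each mechanism a label and propose that the mechanisms themselves should be disentangled. They assume a known acyclic graph, independent noise and a complete set of labels, and leave causal discovery and partially observed labels open.

Their running example exposes a further difficulty. The Pendulum data have four labels, but the two shadow labels are functions of the pendulum angle and the light position. The labels lie on a surface in $\mathbb R^4$, so the shadow length never changes while the other labels stay fixed. Yet that is one of the counterfactuals the model is asked to generate.

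We show that such a design can identify the mechanisms. The labels need to vary freely only *in pairs*, and a surface can carry any number of labels with this property. The learner does not have to observe them either. It suffices to observe two coordinates on the surface and to know that each mechanism responds to some scalar function of them.

**Related Work.** iVAE (Khemakhem et al., 2020) identifies conditionally independent factors from auxiliary variables, and CausalVAE (Yang et al., 2021) adds a causal layer. Under nonparametric mixing, Wendong et al. (2023) and Jin and Syrgkanis (2023) use interventions that isolate mechanisms. Ng et al. (2025) allow simultaneous changes and recover the graph of additive or heteroscedastic noise models. These results assume acyclicity and independent noise.

Li et al. (2024) allow confounding when the causal diagram is given. Ni (2026) allows it in linear acyclic models with sparse loadings and at least one instrument per factor. Dadgostari and Nazemi (2026) study cyclic latent states under interventions.

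Our model is also a system of nonseparable simultaneous equations. Benkard and Berry (2006) found an error in the classical identification theorems for such systems and conjectured that exclusion restrictions could recover some of their conclusions. Matzkin (2008) and Berry and Haile (2018) obtain identification when each equation has its own observed instrument, entering through a residual index. We need no residual index, no known exclusions, and no growth of the number of instruments with the number of equations.

| Framework | Decoder | Cycles | Dependent noise | Supervision |
|---|---|---|---|---|
| ICM-VAE | nonlinear | no | no | $n$ labels and the graph |
| Jin and Syrgkanis | nonlinear | no | no | grouped interventions on each node |
| Ng et al. | nonlinear | no | no | general environments |
| Ni | sparse linear | no | yes | at least $n$ instruments |
| Berry and Haile | none | yes | yes | $n$ exclusive instruments |
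| This paper | nonlinear | yes | yes | two continuous variables |

*Table 1: The closest settings. Unlike several of them, ours requires a continuous context and one scalar label per mechanism.*

**Contributions.** (1) We prove that generic mechanisms and their counterfactuals are identifiable from pairwise nonredundant hidden labels, for every directed graph and every smooth positive noise density. (2) We show that the label condition and the dimension two are sharp. (3) We characterize what is identified about the graph and the factors. (4) We reduce genericity to one polynomial condition per mechanism, which almost every sufficiently wide tanh network satisfies. (5) For densely coupled systems, we allow multi-dimensional mechanisms and any number of unlabeled ones.

## 2 Preliminaries

Throughout, $n\ge2$ and analytic means real-analytic. We observe $x=g(z)$, where the decoder $g:\mathbb R^n\to\mathbb R^D$ is a smooth embedding with closed image $\mathcal X$. We also observe a *context* $w$ in a connected open set $W\subseteq\mathbb R^q$, which may be arbitrarily small.

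### 2.1 Identifiability

**Definition 1.** Two models are *observationally equivalent* if they give the same law of $x$ given $w$ for every $w\in W$.

In our models this law has support $\mathcal X$. Observationally equivalent models therefore share $\mathcal X$ and $n$, and $\hat g^{-1}\circ g$ is a diffeomorphism. Additive Gaussian observation noise of known variance can be removed by deconvolution, as in Khemakhem et al. (2020).

### 2.2 Structural Causal Model

Let $G$ be a directed graph on $[n]$ without self-loops, and put $F_i=\{i\}\cup\mathbf{pa}_i$. We write each structural equation solved for its noise:

$$f_i(z_{F_i},u_i)=\epsilon_i,\qquad u_i=\lambda_i(w),\qquad i=1,\dots,n. \tag{1}$$

A *model* $\theta=(g,G,f,\lambda,c)$ satisfies the following conditions.

- Each *label* $\lambda_i$ is an analytic map from $W$ to an open interval $U_i$.
- Each *mechanism* $f_i:\mathbb R^{F_i}\times U_i\to\mathbb R$ is analytic.
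- For every $w$, the map $f_w:z\mapsto(f_i(z_{F_i},\lambda_i(w)))_i$ is a diffeomorphism of $\mathbb R^n$.
- The noise $\epsilon$ is independent of $w$ and has a smooth positive density $c$ on $\mathbb R^n$.

The density $c$ need not factorize, so hidden confounding among the factors is allowed. All five components of $\theta$ are unknown.

## 3 Causal Mechanism Equivalence

Labels on mechanisms cannot in general identify the individual factors. If $G$ is $1\to2$, the coordinates $(z_1,z_2+z_1)$ give another model with the same graph and the same data. This is the surrounded-node ambiguity of Varıcı et al. (2023) and Jin and Syrgkanis (2023). The same substitution preserves conditionally Gaussian priors and affine flows. Hence the elementwise recovery of factors asserted in Theorem 1 of Komanduri et al. (2024) does not hold in general, and we do not use that theorem.

Their proposal to identify mechanisms has a formulation that avoids latent coordinates. Let

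$$E_i(x,w)=f_i\big(g^{-1}(x)_{F_i},\lambda_i(w)\big)$$

be the noise that mechanism $i$ assigns to an observation.

**Definition 2.** Models $\theta,\hat\theta$ are *mechanism-equivalent* if there are a permutation $\pi$ and diffeomorphisms $h_i:\mathbb R\to\mathbb R$ such that $\hat E_{\pi(i)}=h_i\circ E_i$ on $\mathcal X\times W$ for every $i$.

This equivalence preserves counterfactuals. Take an observation $(x,w)$, and give mechanism $i$ the label it has in some other context $w^i$. The counterfactual observations $x'$ are the solutions of

$$E_i(x',w^i)=E_i(x,w),\qquad i=1,\dots,n. \tag{2}$$

Mechanism-equivalent models have the same solution set for all $w^1,\dots,w^n$. They thus agree on the whole box $\prod_i\lambda_i(W)$ of label combinations, although the data cover only $\lambda(W)$. If $G$ is acyclic, (2) has exactly one solution.

## 4 Proposed Framework

We make two assumptions, both on the true model only.

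### 4.1 Causally Related Labels

**Assumption 1 (Pairwise Nonredundancy).** For each $i\ne j$, the gradients of $\lambda_i$ and $\lambda_j$ are linearly independent at some context.

Fully observed, freely varying labels give the case $\lambda_i(w)=w_i$. The assumption also holds for $q=2$ and $\lambda_i(w)=w_1+iw_2$, for every $n$.

It holds for the Pendulum label design as well. Let $w=(\vartheta,\varphi)$ consist of the two root labels, expressed as angles. On an open set where the shadow length is not clipped, the formulas in Komanduri et al. (2024) give

$$u_3=9.5(\cos\vartheta\cot\varphi+\sin\vartheta),\qquad u_4=\tfrac12u_3-11\cot\varphi+10 .$$

Both labels depend on both angles, and $du_3\wedge du_4=11\csc^2\!\varphi\;du_3\wedge d\varphi\not\equiv0$. This is a statement about the label design: our model also requires full-dimensional latent noise.

### 4.2 Sufficient Variability

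For a polynomial $Q$ in finitely many derivatives of positive order with respect to $(z_{F_i},u_i)$, write $Q[f_i]$ for its value on $f_i$.

**Assumption 2 (Sufficient Variability).** For every $i$ and every nonzero such $Q$ with rational coefficients, $Q[f_i]\not\equiv0$.

This holds almost surely after an arbitrarily small random perturbation. Add to any analytic mechanism the entire function

$$\sum_{s\ge1}a_s\sin\big(\omega_s\cdot(z_{F_i},u_i)+b_s\big),$$

where $(\omega_s,b_s)$ is dense in the unit cube and the $a_s$ are independent and uniform on $[-\eta2^{-s},\eta2^{-s}]$. At a fixed point, the derivatives of these sines up to any finite order span the space of such derivative vectors. Every finite list of derivatives of the sum therefore has a density, and it avoids the countably many hypersurfaces $Q=0$. Starting from $f_i=z_i$, a small $\eta$ keeps $f_w$ invertible. So every graph carries models satisfying Assumption 2.

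## 5 Identifiability Analysis

**Theorem 1 (Identifiability of Mechanisms).** *Let $\theta$ satisfy Assumptions 1 and 2. Every observationally equivalent model $\hat\theta$ is mechanism-equivalent to $\theta$. Moreover, $\hat\lambda_{\pi(i)}$ is nonconstant and $d\hat\lambda_{\pi(i)}\wedge d\lambda_i\equiv0$ for every $i$.*

The fitted model may have any graph, labels and noise density. The last assertion says that, near almost every context, each fitted label is an invertible function of the corresponding true label.

**Proposition 1 (Sharpness).**

1. *If Assumption 1 fails, then for any mechanisms, mechanism equivalence fails for some model that is observationally equivalent on a nonempty open set of contexts. If $q=1$, this set can be all of $W$.*
2. *Assumption 2 cannot be dropped, even with independent Gaussian noise and fully observed, freely varying labels.*

To describe the factors, put $\mathrm{sur}(k)=\bigcap_{i:\,k\in F_i}F_i$. In an acyclic graph this set consists of $k$ and its surrounding parents.

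**Corollary 1 (Graph and Factors).** *In Theorem 1, number the fitted nodes so that $\pi$ is the identity. Then $\hat G$ has at least as many edges as $G$. If it has equally many, there is a permutation $\rho$ such that $\hat F_i=\rho(F_i)$ for all $i$, and each $\hat z_{\rho(k)}$ is a function of $z_{\mathrm{sur}(k)}$. Every nontrivial cycle of $\rho$ is a directed cycle of $G$. In particular, $\hat G=G$ if $G$ is acyclic.*

Both ambiguities occur. One can permute coordinates along disjoint directed cycles, as in the linear models of Lacerda et al. (2008). One can also replace $z_k$ by $z_k+z_l$ for any $l\in\mathrm{sur}(k)\setminus\{k\}$. If $G$ is a directed cycle of length at least three, then $\mathrm{sur}(k)=\{k\}$ for all $k$, and the factors are fully disentangled.

Only finitely many of the conditions in Assumption 2 are needed.

**Theorem 2 (Finite Variability Condition).** *For each $G$ and $q$ there are nonzero polynomials $Q_1,\dots,Q_n$ such that Theorem 1 and Corollary 1 hold with Assumption 2 replaced by $Q_i[f_i]\not\equiv0$ for all $i$. For every sufficiently large $H$, this condition holds for Lebesgue-almost all weights of*

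$$f_i=z_i+\sum_{s=1}^Ha_s\tanh\big(\omega_s\cdot(z_{F_i},u_i)+b_s\big).$$

Finally, we allow a scalar label to govern a multi-dimensional mechanism, and part of the system to have no label. A *block model* is defined as in Section 2.2, but with $z,\epsilon\in\mathbb R^{N}$, $N=n\nu+\nu_0$, $\nu_0\ge0$, and

$$f_0(z)=\epsilon_0\in\mathbb R^{\nu_0},\qquad f_i(z,\lambda_i(w))=\epsilon_i\in\mathbb R^\nu\quad(1\le i\le n).$$

Assumption 2 now refers, for each $i\ge1$, to the derivatives of all components of $f_i$ in all the variables $(z,u_i)$. It is not imposed on $f_0$.

**Theorem 3 (Multi-dimensional and Unlabeled Mechanisms).** *Let a block model satisfy Assumptions 1 and 2. For any observationally equivalent block model with the same $n,\nu,\nu_0$, there are a permutation $\pi$ and smooth maps $h_i$ with*

$$\hat E_0=h_0(E_0),\qquad \hat E_{\pi(i)}=h_i(E_i,E_0,w).$$

*If $\nu=1$, the $h_i$ do not depend on $w$, and the models have the same counterfactuals (2), with $E_0$ held fixed.*

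Thus two densely coupled labeled mechanisms determine the counterfactual response of a system of any dimension. For $\nu>1$, the dependence on $w$ is unavoidable in general, because an independent standard Gaussian block can be rotated by an angle that depends on its label.

All proofs are in Appendix A.

## 6 Conclusion

Generic causal mechanisms can be separated without ever changing one in isolation. It is enough that different mechanisms are insensitive to different directions in a two-dimensional context. This identifies counterfactuals outside the support of the labels, even with feedback and confounding.

The results concern population distributions, and Theorem 2 gives no explicit bound on its polynomials. Exactly affine flows violate Assumption 2, although arbitrarily small perturbations of them satisfy it. The affine case, discrete contexts and estimation rates remain open.

# Appendices

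## A Theory

### A.1 Proof of Theorem 1

*Proof Intuition.* The data never vary one mechanism alone, so we construct an algebraic variation that does. Every other mechanism is constant along some direction in which $\lambda_i$ changes, and Assumption 2 prevents such functions from constraining $f_i$. Applying the variation to the equality of densities gives a first-order linear equation. Its leading terms force the map between the two noise vectors to be triangular. Uniqueness of triangular transport then makes this map independent of the context.

Eliminating unknown functions by differentiating along their level sets goes back to Abel (1823). Ostrowski (1920) used differential transcendence to rule out superpositions. Linearization by Kähler differentials follows Johnson (1969) and Ax (1971).

**Formal setting.** Express the fitted mechanisms in the true coordinates $z$ through $\hat g^{-1}\circ g$. Write $\nabla$ for the gradient in $z$. Let $J,\hat J$ have rows $\nabla f_i,\nabla\hat f_i$, and let $v_i,\hat v_i$ be the columns of their inverses. Observational equivalence gives

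$$c(f)\det J=\pm\,\hat c(\hat f)\det\hat J. \tag{3}$$

We study the Taylor series of this identity. For Theorem 2 it is useful to allow any coefficient field $\mathbb F$ of characteristic zero. Let $c,\hat c\in\mathbb F[[e_1,\dots,e_n]]$, and let

$$\lambda_i,\hat\lambda_i\in\mathbb F[[w]],\qquad f_i\in\mathbb F[[z_{F_i},u_i]],\qquad\hat f_i\in\mathbb F[[z,\hat u_i]]$$

have zero constant terms. After substituting the labels, we regard mechanisms and their derivatives as elements of $K=\operatorname{Frac}\mathbb F[[z,w]]$. We assume:

- **(H0)** Identity (3) holds, and its sides have nonzero constant terms.
- **(H1)** The vectors $\nabla_w\lambda_i(0)$ are pairwise linearly independent.
- **(H2)** For each $i$, the coefficients of positive order of $f_i(z_{F_i},u_i)$ are algebraically independent over $\mathbb Q$.

Put $A=\operatorname{Frac}\mathbb F[[w]]$. A *vector field* is a $K$-linear combination of the derivations $\partial_{z_k},\partial_{w_a}$. A *context field* is an $A$-linear combination of the $\partial_{w_a}$. For a label $\lambda$, define

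$$K(\lambda)=\{a\in K:\nabla_wa\in K\,\nabla_w\lambda\},\qquad K_i=K(\lambda_i).$$

This subfield is the common kernel of the context fields that kill $\lambda$, and it is stable under the $\partial_{z_k}$. Call $\lambda$ *parallel* to $\lambda_i$ if $\nabla_w\lambda_i\in A\,\nabla_w\lambda$. In that case $K(\lambda)=K_i$. Otherwise some context field kills $\lambda$ but not $\lambda_i$.

Below, $\partial^\alpha f_i$ ranges over all derivatives in $(z_{F_i},u_i)$, including $f_i$ itself.

**Lemma 1.** *For each $i$, the elements $\partial^\alpha f_i$ are algebraically independent over $A$.*

*Proof.* Take a nontrivial relation and clear denominators. Choose a monomial in $w$ of least degree among those occurring in its coefficients. Extracting that monomial gives

$$P\big((\partial^\alpha f_i(z,0))_\alpha\big)=0$$

for a nonzero polynomial $P$ over a finitely generated field $\mathbb F_0\subseteq\mathbb F$.

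Let $C_r$ be the set of coefficients of $f_i$ of order below $r$. The transcendence degree of $\mathbb F_0(C_r)$ over $\mathbb Q(C_r)$ is nonincreasing in $r$, so it is eventually constant. By (H2) and additivity of transcendence degree, for large $r$ the remaining coefficients are algebraically independent over $\mathbb F_0(C_r)$. The displayed identity therefore survives any substitution for those coefficients.

In particular, it holds for $f_i^{<r}+z_i^rR$, where $f_i^{<r}$ is the truncation of $f_i$ and $R(z_{F_i},u_i)$ is any polynomial. At the point with $z_i=1$ and all other coordinates zero, these polynomials realize every finite list of derivatives. Hence $P=0$, a contradiction. ∎

**Lemma 2 (Varying One Mechanism).** *For each $i$ there are a left module $V_i$ over the ring of differential operators $K[\partial_z,\partial_w]$ and an $A$-linear derivation $\delta_i:K\to V_i$, commuting with $\partial_z$ and $\partial_w$, such that:*

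1. *The elements $\delta_i(\partial^\alpha f_i)$ are linearly independent over $K$.*
2. *$\delta_i$ kills $K(\lambda)$ for every true or fitted label $\lambda$ not parallel to $\lambda_i$.*
3. *For $b\in\{f,\hat f\}$ and every $C\in\mathbb F[[e]]$, we have $\delta_i(C(b))=\sum_j(\partial_jC)(b)\,\delta_ib_j$.*

*Proof.* Let $d:K\to\Omega=\Omega_{K/A}$ be the universal derivation. We use two standard facts. In characteristic zero, elements algebraically independent over $A$ have linearly independent differentials (Eisenbud, 1995, §16.5). Also, a derivation $\partial$ of $K$ that preserves $A$ acts on $\Omega$ by $\partial(a\,db)=(\partial a)\,db+a\,d(\partial b)$ (Johnson, 1969). The coordinate derivations thus make $\Omega$ a $K[\partial_z,\partial_w]$-module.

By Lemma 1, the elements $d(\partial^\alpha f_i)$ form a $K$-basis of a submodule $M$. For nonzero $\mu=\sum a_\alpha d(\partial^\alpha f_i)$, define its *order* $r$ as the largest $|\alpha|$ present, and its *symbol* as $\sum_{|\alpha|=r}a_\alpha\zeta^\alpha$. The variable $\zeta_0$ corresponds to $u_i$. For an operator $P=X+a$, with $X$ a vector field and $a\in K$, put

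$$\sigma(P)=(X\lambda_i)\zeta_0+\sum_{k\in F_i}(Xz_k)\zeta_k. \tag{4}$$

Then $P\mu$ has order at most $r+1$, and its part of order $r+1$ corresponds to $\sigma(P)$ times the symbol of $\mu$.

*Claim.* Let $N$ be a submodule with $N\cap M=0$. Let $T$ be a submodule spanned over $K$ by elements killed by a single vector field $X$ with $X\lambda_i\ne0$. Then $(N+T)\cap M=0$.

Indeed, suppose that a nonzero $\mu\in M$ is congruent modulo $N$ to a combination of $\tau_1,\dots,\tau_s$, all killed by $X$. Then every $X^r\mu$ lies in their span modulo $N$. But $\sigma(X)\ne0$, so the $X^r\mu$ have distinct orders and are independent modulo $N$. This proves the claim.

We apply the claim successively to finitely many submodules of two kinds.

First, take $T=K\,dK(\lambda)$ for a label $\lambda$ not parallel to $\lambda_i$. Its generators are killed by a context field that kills $\lambda$ but not $\lambda_i$. To see that $T$ is a submodule, let $a\in K(\lambda)$ and write $\nabla_wa=a'\nabla_w\lambda$, with $a'=0$ if $\lambda$ is constant. Symmetry of second derivatives gives $a'\in K(\lambda)$, and $\partial_{w_b}da=(\partial_{w_b}\lambda)\,da'$. Stability under $\partial_z$ is immediate.

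Second, for $b\in\{f,\hat f\}$, take the span of the elements

$$\tau_C=d(C(b))-\sum_j(\partial_jC)(b)\,db_j,\qquad C\in\mathbb F[[e]].$$

Direct differentiation gives $X\tau_C=\sum_j(Xb_j)\,\tau_{\partial_jC}$ for coordinate derivations $X$, and hence for all vector fields. So this span is a submodule. Choose $a$ with $\partial_{w_a}\lambda_i\ne0$. The $z$-Jacobian of $b$ is invertible, so some field $X=\partial_{w_a}+\sum_k\xi_k\partial_{z_k}$ kills every $b_j$. It kills every $\tau_C$, and $X\lambda_i\ne0$.

Let $V_i$ be the quotient of $\Omega$ by the sum of these submodules, and let $\delta_i$ be induced by $d$. ∎

Put $\phi_i=\delta_if_i$, and identify $M$ with its image in $V_i$. From now on, a *first-order operator* has the form $a+\sum_ka_k\partial_{z_k}$ with coefficients in $K$. Its symbol (4) records only the coefficients with $k\in F_i$.

**Lemma 3.** *Let $P,P',L,L'$ be first-order operators. If $P\psi=L\phi_i$ and $P'\psi=L'\phi_i$ for some $\psi\in V_i$, then $\sigma(P)\sigma(L')=\sigma(P')\sigma(L)$.*

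*Proof.* Suppose not. By symmetry we may assume $\sigma(P)\ne0$. Put $P_0=P'$, $P_{r+1}=[P,P_r]$ and $\mu_r=P_r\psi$. Then

$$\mu_0=L'\phi_i,\qquad\mu_{r+1}=P\mu_r-P_rL\phi_i,$$

so every $\mu_r$ lies in $M$. By our supposition, $\mu_1$ has order exactly two. Each $P_r$ is first-order, so $P_rL\phi_i$ has order at most two. By induction, $\mu_r$ has order $r+1$ for all $r\ge1$, and these elements are independent. This is impossible, because the $P_r$ lie in a $K$-space of dimension $n+1$. ∎

Call a set $S$ of fitted nodes *closed* if

$$\hat v_j\cdot\nabla\partial_{w_a}\hat f_i=0\qquad\text{for all }i\in S,\ j\notin S,\ 1\le a\le q. \tag{5}$$

**Proposition 2.** *Assume (H0)–(H2).*

*(a) After renumbering the fitted nodes, $\hat\lambda_i$ is parallel to $\lambda_i$ for every $i$.*

*(b) Let $\emptyset=S_0\subsetneq\dots\subsetneq S_r=[n]$ be a maximal chain of closed sets. Then $\hat JJ^{-1}$ is lower triangular in any order having the $S_t$ as initial segments.*

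*(c) If $\hat f=\Phi(f)$ for some $\Phi\in\mathbb F[[e]]^n$, then $\hat JJ^{-1}$ is diagonal.*

Steps 1–4 prove this proposition. Step 5 deduces Theorem 1.

**Step 1 (Matching the Labels).** By Lemma 2 and Jacobi's formula, the logarithmic variation of the left side of (3) under $\delta_i$ is

$$L_i\phi_i,\qquad L_i=v_i\cdot\nabla+(\partial_ic/c)(f).$$

Since $v_i\cdot\nabla f_i=1$, we have $\sigma(L_i)\ne0$, and so $L_i\phi_i\ne0$. If no fitted label were parallel to $\lambda_i$, the right side of (3) would have zero variation. So each true label is parallel to a fitted label. By (H1), no fitted label serves two true labels. This proves (a).

Now $\hat f_i\in K_i$. Putting $\hat\phi_i=\delta_i\hat f_i$, we obtain

$$\hat L_i\hat\phi_i=L_i\phi_i,\qquad\hat L_i=\hat v_i\cdot\nabla+(\partial_i\hat c/\hat c)(\hat f). \tag{6}$$

In case (c), for $j\ne i$ we have $0=\delta_j\hat f_i=(\partial_j\Phi_i)(f)\,\phi_j$. Hence $\hat JJ^{-1}=(D\Phi)(f)$ is diagonal.

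**Step 2 (Block Structure).** For $j\ne i$, draw an arrow $j\Rightarrow i$ if $\hat v_j\cdot\nabla\hat\phi_i\ne0$ in $V_i$. If this arrow is absent, apply Lemma 3 to (6) and to $\hat v_j\cdot\nabla\hat\phi_i=0$. Since $\sigma(L_i)\ne0$, the entries of $\hat v_j$ indexed by $F_i$ vanish.

Suppose no arrow enters $S$ from outside. The $n-|S|$ independent vectors $\hat v_j$, $j\notin S$, then vanish on $\bigcup_{i\in S}F_i\supseteq S$. This union must equal $S$, and the vectors span $\{\eta:\eta_S=0\}$. Consequently,

$$\nabla f_i\text{ and }\nabla\hat f_i\text{ are supported on }S\quad\text{for all }i\in S, \tag{7}$$

and $S$ is closed.

Conversely, let $S$ be closed. By (5), the space

$$\operatorname{span}\{\hat v_j:j\notin S\}=\{\eta:\eta\cdot\nabla\hat f_i=0\text{ for all }i\in S\}$$

is stable under every $\partial_{w_a}$. Its reduced echelon basis is killed by these derivations, because the derivative of a basis vector lies in the space and vanishes at all pivots. The basis entries therefore lie in every $K_l$ and are killed by every $\delta_i$. Varying $\eta\cdot\nabla\hat f_i=0$ gives $\eta\cdot\nabla\hat\phi_i=0$ for each basis vector $\eta$ and each $i\in S$. So no arrow enters $S$.

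The closed sets are thus exactly the sets that no arrow enters. By maximality of the chain, each block $S_t\setminus S_{t-1}$ is strongly connected under $\Rightarrow$. By (7), the matrices $J,\hat J$ and their inverses are block lower triangular.

**Step 3 (Independence within a Block).** Let $i\in B=S_t\setminus S_{t-1}$. We claim that the entries $(\hat v_i)_k$, $k\in B$, are linearly independent over $K_i$.

Let $\omega\in K_i^n$ be supported on $B$, with $\omega\cdot\hat v_i=0$. For $l\ne i$, the derivation $\delta_l$ kills $\omega$ and all rows of $\hat J$ other than row $l$. Hence

$$\delta_l(\omega\cdot\hat v_j)=-(\omega\cdot\hat v_l)\,(\hat v_j\cdot\nabla\hat\phi_l).$$

So $\omega\cdot\hat v_j=0$ and $j\Rightarrow l$ imply $\omega\cdot\hat v_l=0$. Following simple paths from $i$ gives $\omega\cdot\hat v_j=0$ for all $j\in B$. The block $(\hat J^{-1})_{BB}$ is invertible, so $\omega=0$.

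**Step 4 (Triangularity).** Keep $i\in B$, and write $\sigma=\sigma(L_i)$ and $\hat\sigma=\sigma(\hat L_i)$. By Step 2, both forms involve only the $\zeta_k$ with $k\in F_i\cap B$. By Step 3, the corresponding coefficients of $\hat\sigma$ are independent over $K_i$. In particular, $\hat\sigma\ne0$.

Let $Y$ be a context field with $Y\lambda_i=0$. It kills $\phi_i$ and $\hat\phi_i$ and commutes with $\nabla$. Applying it to (6) therefore differentiates only the coefficients of the operators. Lemma 3 gives

$$\hat\sigma\,Y\sigma=\sigma\,Y\hat\sigma. \tag{8}$$

We claim that $\sigma=m_i\hat\sigma$ for some $m_i\in K$. This is clear if $F_i\cap B=\{i\}$. Otherwise, a ratio of two coefficients of $\hat\sigma$ lies outside $K_i$, so for some $Y$ the form $Y\hat\sigma$ is not a multiple of $\hat\sigma$. The linear form $\hat\sigma$ is prime in $K[\zeta]$, so by (8) it divides $\sigma$. In either case (8) gives $Ym_i=0$ for all such $Y$, and thus $m_i\in K_i$.

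Now put $\omega=\nabla\hat f_i-m_i\nabla f_i\in K_i^n$. Since $m_i\hat v_i$ and $v_i$ agree on $F_i$,

$$\omega\cdot\hat v_i=1-v_i\cdot\nabla f_i=0.$$

The vector $\omega$ is supported on $S_t$, and $\hat v_i$ vanishes on $S_{t-1}$. Step 3 therefore gives $\omega_B=0$, that is,

$$\hat J_{BB}=\operatorname{diag}(m_i)_{i\in B}\,J_{BB}.$$

So $\hat JJ^{-1}$ is block lower triangular, and its diagonal blocks are diagonal matrices. This proves (b) and completes Proposition 2.

**Step 5 (Mechanism Equivalence).** By Assumptions 1 and 2, the centered Taylor series at $(z,w)$ satisfy (H0)–(H2) outside countably many proper analytic subsets of $\mathbb R^n\times W$. Proposition 2 therefore applies on a dense set.

The renumbering and the chain can be chosen independently of the base point. For the renumbering, this follows from analyticity of the labels. For the chain, note that the expressions in (5) are entries of $(\partial_{w_a}\hat J)\hat J^{-1}$. They are unchanged by a change of latent coordinates, and they are analytic in $(\hat z,w)$. Such an entry has zero Taylor series at one point exactly when it vanishes identically.

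By continuity, $\hat JJ^{-1}$ is everywhere lower triangular in one fixed order. It is the Jacobian of

$$\Phi_w=\hat f_w\circ f_w^{-1},$$

a diffeomorphism of $\mathbb R^n$ that transports $c$ to $\hat c$. Fix $w^0$ and put $\Psi_w=\Phi_{w^0}^{-1}\circ\Phi_w$. This map is triangular and preserves $c$. Its diagonal derivatives never vanish and equal one at $w^0$, so they are positive.

Such a map is the identity, by uniqueness of increasing triangular transport (Bogachev et al., 2005). Explicitly, suppose its first $k-1$ components are the identity. For almost every $e_{<k}$, component $k$ is an increasing function of $e_k$ that preserves the conditional law of $\epsilon_k$. That law has a strictly increasing distribution function, so the component equals $e_k$. Continuity extends this to all $e_{<k}$.

Hence $\Phi_w=\Phi$ does not depend on $w$. By part (c) and continuity, $D\Phi$ is diagonal. So $\Phi(e)=(h_1(e_1),\dots,h_n(e_n))$ with each $h_i$ a diffeomorphism. The assertion about the labels is part (a). ∎

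### A.2 Proof of Proposition 1

(1) Suppose two labels have everywhere dependent gradients. On a small ball, after possibly exchanging them, $\lambda_j=\psi\circ\lambda_i$ with $\psi$ analytic. Replace $f_i$ by $f_i+f_j(\cdot,\psi(u_i))$, the set $F_i$ by $F_i\cup F_j$, and $\epsilon_i$ by $\epsilon_i+\epsilon_j$. The new model is observationally equivalent on the ball, but $\epsilon_i+\epsilon_j$ is not a function of any one true noise variable. If $q=1$, the same construction works on all of $W$ with the fitted label $\hat\lambda_i(w)=w$.

(2) Take $x=z$, $u=w\in\mathbb R^2$, standard Gaussian noise in both models, and

$$
\begin{aligned}
f_1&=z_1\cosh u_1+z_2\sinh u_1,&\hat f_1&=z_1\sinh u_1+z_2\cosh u_1,\\
f_2&=z_1\sinh u_2+z_2\cosh u_2,&\hat f_2&=z_1\cosh u_2+z_2\sinh u_2.
\end{aligned}
$$

We have $f_1^2+f_2^2=\hat f_1^2+\hat f_2^2$, and both Jacobians have absolute determinant $\cosh(u_1-u_2)$. So the densities agree. Observe $z=(1,0)$ at $u=(0,0)$ and change $u_1$ to $t\ne0$. The two counterfactuals are $(1/\cosh t,0)$ and $(1,-\tanh t)$. ∎

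### A.3 Proof of Corollary 1

Let $l\notin\hat F_i$. Differentiating $f_i=h_i^{-1}(\hat f_i)$ in $\hat z_l$ gives

$$\sum_{k\in F_i}\partial_{z_k}f_i(z,u_i)\,\frac{\partial z_k}{\partial\hat z_l}=0$$

for all $u_i$ in an interval. The Wronskian $\det(\partial_{u_i}^s\partial_{z_k}f_i)_{0\le s<|F_i|,\,k\in F_i}$ is nonzero on a dense set by Assumption 2. Hence

$$\partial z_k/\partial\hat z_l\equiv0\qquad(k\in F_i,\ l\notin\hat F_i). \tag{9}$$

We now use the determinant argument of Lachapelle et al. (2022). At any one point, invertibility of $\partial z/\partial\hat z$ gives a permutation $\rho$ with $\partial z_k/\partial\hat z_{\rho(k)}\ne0$ for all $k$. By (9), $\rho(F_i)\subseteq\hat F_i$, which proves the inequality between edge counts.

If the counts agree, all these inclusions are equalities. Then (9) shows that $dz_{F_i}$ and $d\hat z_{\hat F_i}$ span the same space at every point. Intersecting over all $i$ with $k\in F_i$ shows that $\hat z_{\rho(k)}$ depends only on $z_{\mathrm{sur}(k)}$. Finally, $i\in\hat F_i$ gives $\rho^{-1}(i)\in F_i$. So $k\to\rho(k)$ is an edge of $G$ whenever $\rho(k)\ne k$. ∎

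### A.4 Proof of Theorem 2

Parallelism and closedness are decided by the vanishing of finitely many series: the $\partial_{w_a}\hat\lambda_j$, the $2\times2$ minors of $(\nabla_w\lambda_i,\nabla_w\hat\lambda_j)$, and the entries of $(\partial_{w_a}\hat J)\operatorname{adj}\hat J$. A *pattern* specifies the sign in (3), specifies which of these series are zero, and requires the others to have nonzero constant terms. There are finitely many patterns.

Fix a pattern, and treat all coefficients of the formal data as unknowns. Consider these conditions:

- the pattern, (H0) and (H1) hold;
- $Q[f_i](0)\ne0$ for every $i$ and every nonzero rational polynomial $Q$;
- conclusion (a) fails, or conclusion (b) fails for the constant term of $\hat JJ^{-1}$.

They form a countable set of first-order statements about fields, each involving finitely many unknowns. By Proposition 2, they have no solution in any field of characteristic zero. By the compactness theorem of first-order logic, finitely many of the polynomials $Q$ already exclude a solution. The same argument applies to (c), with the coefficients of $\Phi$ as further unknowns.

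Let $Q_i$ be the product of the Wronskian in Appendix A.3 and all polynomials so obtained for $f_i$, over all patterns. Suppose every $Q_i[f_i]\not\equiv0$. On a dense open set of base points, these functions are nonzero, (H1) holds, and the fitted model realizes one fixed pattern. The conclusions of Proposition 2 hold there for the value of $\hat JJ^{-1}$. This is all that Step 5 uses, and Appendix A.3 then applies.

For the networks, fix a point, and let $Q_i$ involve derivatives of orders $1,\dots,r$. The vectors $(\omega^\alpha\tanh^{(|\alpha|)}(t))_{1\le|\alpha|\le r}$ span the space of these derivatives, since distinct monomials are independent and no derivative of $\tanh$ vanishes identically. If $H$ is at least the dimension of that space, the value of $Q_i[f_i]$ at the point is a nonzero analytic function of the weights. Its zero set has measure zero. Sufficiently small weights also make every $f_w$ invertible, so the models form a set with nonempty interior. ∎

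### A.5 Proof of Theorem 3

Lemmas 1 and 2 and the matching in Step 1 hold with the same proofs, using the derivatives of all components of $f_i$. The unlabeled blocks depend only on $z$, so every $\delta_i$ kills them. Work at a base point satisfying (H0)–(H2). Fix distinct $i,l\ge1$, and let $v_{i1},\dots,v_{i\nu}$ be the columns of $J^{-1}$ in block $i$. Equation (6) becomes $L\phi_i=\hat L\hat\phi_i$, where $L,\hat L$ are rows of first-order operators with leading parts $v_{ia}\cdot\nabla$ and $\hat v_{ia}\cdot\nabla$.

*Further equations.* Let $\mathcal S\subseteq(K^N)^\nu$ be spanned by $(v_{ia})_a$ and its iterated derivatives along context fields that kill $\lambda_i$. Differentiating (6) shows that each element of $\mathcal S$ is the leading part of some $L'$ in a first-order relation $L'\phi_i=P'\hat\phi_i$.

The annihilator of $\mathcal S$ is stable under the same context fields. Its reduced echelon basis therefore has entries in $K_i$. For a basis element $(\omega_a)_a$, apply $\delta_l$ to $\sum_a\omega_a\cdot v_{ia}=0$. This gives

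$$\sum_{a,b}(\omega_a\cdot v_{lb})\,(v_{ia}\cdot\nabla\phi_{lb})=0.$$

The elements $v_{ia}\cdot\nabla\phi_{lb}$ are independent, because Lemma 2 now covers derivatives in every coordinate of $z$. So all $\omega_a\cdot v_{lb}$ vanish. Hence $\mathcal S$ contains the tuple with $v_{lb}$ in any one position and zeros elsewhere. For each $b$ we obtain

$$R_b\phi_i=P_b\hat\phi_i,\qquad R_b=(v_{lb}\cdot\nabla)I+A_b, \tag{10}$$

where $A_b\in K^{\nu\times\nu}$ and $P_b$ is a matrix of first-order operators.

*Symbols.* The Noetherian domain $K[\partial_z]$ has a division ring of fractions $\mathbb D$, and localization to $\mathbb D$ is exact (McConnell and Robson, 1987, Chapter 2). Order and principal symbol extend to fractions, with symbols in $K(\zeta)$. By exactness, the $\nu$ components of $\phi_i$ are independent in $\mathbb D\otimes V_i$.

The matrix $R_b$ raises the maximal order of any nonzero column by one, so it is invertible over $\mathbb D$. Thus $\phi_i=\mathsf m\hat\phi_i$ for a matrix $\mathsf m$ over $\mathbb D$, and the $\nu$ components of $\hat\phi_i$ must also be independent. It follows that

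$$R_b\mathsf m=P_b,\qquad L\mathsf m=\hat L.$$

The first identity shows that $\mathsf m$ has order at most zero. Let $m(\zeta)$ be its symbol of order zero. Each entry of $m(\zeta)$ becomes a linear form when multiplied by either of two independent linear forms. For $\nu\ge2$ these are $v_{l1}\cdot\zeta$ and $v_{l2}\cdot\zeta$. For $\nu=1$ they are $v_{l1}\cdot\zeta$ and $v_{i1}\cdot\zeta$. By unique factorization, $m$ has entries in $K$. Taking symbols in $L\mathsf m=\hat L$ now gives

$$\operatorname{span}\{\hat v_{ia}\}_a=\operatorname{span}\{v_{ia}\}_a.$$

*Conclusion.* By density, $\partial(\Phi_w)_j/\partial e_i=0$ everywhere for $i\ge1$ and $j\ne i$. So $(\Phi_w)_0$ depends only on $e_0$, and $(\Phi_w)_i$ only on $(e_i,e_0)$. The inverse of $\Phi_w$ has the same form, because this pattern of Jacobians is closed under inversion.

Since $f_0$ is onto and $\hat f_0=(\Phi_w)_0\circ f_0$, the map $(\Phi_w)_0$ does not depend on $w$. If $\nu=1$, then $\Phi_{w^0}^{-1}\circ\Phi_w$ preserves $c$, fixes $e_0$, and is increasing and triangular in the remaining coordinates. It is the identity, as in Step 5. Both models then impose the same counterfactual equations. ∎
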